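# Why Does Representation Guarantee Welfare? A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A panel is *2-representative* when every pair of feature values is as common on the panel as in the population. De Raaij, Procaccia and Psomas (NeurIPS 2025) determined exactly how far the power mean welfare of such a panel can be from that of the population. We give a short, self-contained proof of their theorem, including tightness and all parameter ranges. The upper bound is one application of Jensen's inequality. The lower bound comes from generating features by coin flips or, in one singular case, by evaluating polynomials over a finite field. The same arguments recover their tight bound for single features and their impossibility result for larger tuples.

## 1 Introduction

Citizens' assemblies ask a small panel to deliberate on behalf of a large population, and organizers use quotas to make the panel resemble that population. De Raaij, Procaccia and Psomas [1] measured what these quotas achieve. They consider panels that match the population on all intersections of up to $m$ features, and bound the error with which such a panel estimates the population's $p$-mean welfare. Their main theorem [1, Theorem 9] gives the exact worst-case error for $m=2$.

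Their proof, the only one we know of, has three substantial parts.

- *Optimization:* An extreme point theorem reduces the upper bound to programs over three-point distributions. These are solved by differentiation and case analysis, using Lagrange interpolation and the Hermite–Hadamard inequality.
- *Counting:* Matching instances are built from layers of the Boolean cube, checked by binomial calculations, and combined through rounding and a limit of mixtures.
- *Binomial identities:* A further construction, verified by the Chu–Vandermonde identity, handles zero utilities when $p\le 0$.

Yet the final bound involves just a pair of two-point distributions. This suggests a question:

> *Can we see directly why these two distributions are extremal, and why actual panels come arbitrarily close to them?*

**Our approach and results.** We keep the first observation of [1], that representation preserves the low moments of utility, and replace each of the three parts above.

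For the upper bound, we reweight each individual by the distance from their utility to one end of the utility range. The first two moments determine the mean of the reweighted distribution, so Jensen's inequality applies. Its equality case is a two-point distribution, one for each end of the range.

For the lower bound, we give each individual a target utility and let their features be independent coin flips with that mean. The statistics of any $m$ features depend only on the first $m$ moments of the target, while the average of many features is close to the target.

For zero utilities and $p\le0$, we use the fact that a monic polynomial of degree $m$ has at most $m$ roots.

Sections 3 and 4 state the results, and Appendix A contains the complete proofs. We assume no result from [1] or from the theory of moment problems.

**Related work.** The model, Theorems 2–4 and Lemma 5 are due to [1]. Our contribution is the shorter proof, whose ingredients have classical sources.

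The inequality in Lemma 6 belongs to the Markov–Krein theory [2]. It also appears in the theory of $s$-convex orders [3], and Timpanaro [4, Theorem C] proves it using supporting hyperplanes. We derive it from the convexity of secant slopes, a standard fact about higher-order convexity [5]. Merhav [6] uses a closely related weighted Jensen argument to bound power moments of nonnegative variables.

The coin flips are mixtures of independent trials in the style of de Finetti, and we analyze them as in Bernstein's proof of the Weierstrass theorem [7]. The polynomial construction adapts the standard one for limited independence [8] and secret sharing [9]. Distributions with equal $m$-wise marginals are studied in cryptography as *$m$-wise indistinguishable* [10], and Peled, Yadin and Yehudayoff [11] relate limited independence to the moment problem. In social choice, Ge et al. [12] use moments to approximate Nash welfare in a different model.

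## 2 Preliminaries

There is a finite set $\mathcal F$ of features, and each $f\in\mathcal F$ has a finite set $V_f$ of values. A *type* is a vector $y\in\prod_{f\in\mathcal F}V_f$. A *population* $\mathcal P$ is a finite, nonempty multiset of types.

**Panels and representation.** A *panel* $\mathcal C$ is a nonempty sub-multiset of $\mathcal P$. It is *$m$-representative* if every set of at most $m$ features has the same joint distribution for a uniformly random member of $\mathcal C$ as for a uniformly random member of $\mathcal P$.

**Alternatives and utility.** An *alternative* $a\in\mathcal A$ assigns a benefit $a(f,v)\ge0$ to each feature value. It gives type $y$ the utility $a(y)=\sum_f a(f,y_f)$. Utilities in the population are at most 1, and $u_{\min}$ is the smallest of them over all individuals and alternatives. Throughout, we fix a value $u\in[0,1)$ of $u_{\min}$ and a real number $p<1$.

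**Panel and population welfare.** The letters $X$ and $Y$ denote random variables with finitely many values, all in $[u,1]$. The *$p$-mean* of $X$ is

$$
M(X)=(\mathbb E X^p)^{1/p}\ \text{ for }p\ne0,\qquad M(X)=\exp(\mathbb E\ln X)\ \text{ for }p=0,
$$

with $M(X)=0$ if $p\le0$ and $\Pr[X=0]>0$. The welfare $W_{\mathcal P}(a)$ is the $p$-mean of the utility of a uniformly random member of $\mathcal P$, and $W_{\mathcal C}(a)$ is defined likewise.

We call $(p,u)$ *singular* if $p\le0$ and $u=0$, and *regular* otherwise. Let $g(x)=x^p/p$ for $p\neq0$ and $g(x)=\ln x$ for $p=0$, so that $g'(x)=x^{p-1}$ for $x>0$. In the regular case, $g$ is continuous and strictly increasing on $[u,1]$, and

$$
M(X)=g^{-1}(\mathbb E\,g(X)).
$$

**Objectives.** A panel is *$\varepsilon$-accurate* if $|W_{\mathcal C}(a)-W_{\mathcal P}(a)|\le\varepsilon$ for all $a\in\mathcal A$.

**Definition 1.** The *worst-case accuracy* $\varepsilon_m$ is the supremum of $|W_{\mathcal C}(a)-W_{\mathcal P}(a)|$ over all instances with $u_{\min}=u$, all $m$-representative panels $\mathcal C$, and all $a\in\mathcal A$.

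Thus a formula for $\varepsilon_m$ includes tightness. Every $m$-representative panel is $\varepsilon_m$-accurate, and for each $\varepsilon'<\varepsilon_m$, some such panel fails to be $\varepsilon'$-accurate.

## 3 Representing Single Features

For $m=1$, the worst-case accuracy has a closed form.

**Theorem 2** ([1, Theorem 8])**.** *If $(p,u)$ is singular, then $\varepsilon_1=1$. Otherwise,*

$$
\varepsilon_1=
\begin{cases}
\dfrac{1-p}{p}\left(p\,\dfrac{1-u}{1-u^p}\right)^{\frac1{1-p}}+\dfrac{u-u^p}{1-u^p}&\text{if }p\ne0,\\[4mm]
1+\dfrac{1-u}{\ln(1/u)}\left(\ln\dfrac{1-u}{\ln(1/u)}-1\right)&\text{if }p=0.
\end{cases}
$$

Here the extremal distributions are a constant and a distribution on $\{u,1\}$. The proof is in Appendix A.4, and it is not needed for the main theorem.

## 4 Representing Tuples of Features

We first describe the extremal distributions for $m=2$. Given $\kappa=(\kappa_1,\kappa_2)$, write $\sigma^2=\kappa_2-\kappa_1^2$, and let

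$$
K=\{\kappa:\ 0<\sigma^2<(\kappa_1-u)(1-\kappa_1)\}.
$$

Equivalently, $u^2<\kappa_1^2<\kappa_2$ and $\frac{\kappa_2+u}{1+u}<\kappa_1<1$, which is the form used in [1]. For $\kappa\in K$ and an endpoint $c\in\{u,1\}$, put

$$
w_c=\frac{\kappa_2-\kappa_1^2}{\kappa_2-2c\kappa_1+c^2},\qquad
\lambda_c=\frac{\kappa_2-c\kappa_1}{\kappa_1-c}.
$$

Let $X_c$ equal $c$ with probability $w_c$ and $\lambda_c$ otherwise, and define $\Delta(\kappa)=M(X_1)-M(X_u)$. We can now state the main theorem.

**Theorem 3** ([1, Theorem 9])**.** *If $(p,u)$ is singular, then $\varepsilon_2=1$. Otherwise, $\varepsilon_2=\max_{\kappa\in K}\Delta(\kappa)$, where, explicitly,*

$$
\Delta(\kappa)=
\begin{cases}
\big(w_1+(1-w_1)\lambda_1^p\big)^{1/p}-\big(w_uu^p+(1-w_u)\lambda_u^p\big)^{1/p}&\text{if }p\ne0,\\[1mm]
\lambda_1^{\,1-w_1}-u^{w_u}\lambda_u^{\,1-w_u}&\text{if }p=0.
\end{cases}
$$

The regular case takes three steps, carried out in Appendices A.1 and A.2. First, utility has the same two moments on the panel as in the population (Lemma 5). Second, among variables with these moments, $X_u$ has the smallest $p$-mean and $X_1$ has the largest (Lemma 6). Third, any gap between the $p$-means of two variables with matching moments can be approached by a population and a representative panel (Lemma 7).

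In the singular case, no fixed order of representation helps. We prove the following in Appendix A.3.

**Theorem 4** ([1, Theorem 11])**.** *For all integers $\ell>m\ge1$, there are an instance with $\ell$ features and $u_{\min}=0$, an alternative $a$, and an $m$-representative panel $\mathcal C$ such that $W_{\mathcal P}(a)=0$ and $W_{\mathcal C}(a)\ge1-m/\ell$ for every $p\le0$.*

Welfare always lies in $[0,1]$, so letting $\ell\to\infty$ gives $\varepsilon_m=1$. This settles the singular case of Theorems 2 and 3.

## 5 Discussion

We close with one consequence of the proof and one limitation.

**Beyond pairs.** Lemmas 5 and 7 hold for every $m$. Together they show that, in the regular case,

$$
\varepsilon_m=\sup\big\{|M(X)-M(Y)|:\ \mathbb EX^j=\mathbb EY^j\text{ for }j=1,\dots,m\big\}.
$$

In [1], this moment relaxation is shown to be an upper bound for all $m$ and to be tight for $m\le2$. The coin flips show that it is tight for all $m$.

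**Few features?** Like the constructions in [1], ours let the number of features grow. They do not determine the worst-case accuracy for a fixed, small set of features.

## References

[1] J. de Raaij, A. D. Procaccia, and A. Psomas. Does representation guarantee welfare? In *NeurIPS*, 2025.

[2] S. Karlin and W. J. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

[3] M. Denuit, C. Lefèvre, and M. Shaked. The $s$-convex orders among real random variables, with applications. *Mathematical Inequalities and Applications*, 1(4):585–613, 1998.

[4] A. M. Timpanaro. A convex analysis approach to tight expectation inequalities. arXiv:2102.12352, 2021.

[5] T. Popoviciu. Sur quelques propriétés des fonctions d'une ou de deux variables réelles. *Mathematica (Cluj)*, 8:1–85, 1934.

[6] N. Merhav. Some families of Jensen-like inequalities with application to information theory. arXiv:2304.03063, 2023.

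[7] S. Bernstein. Démonstration du théorème de Weierstrass fondée sur le calcul des probabilités. *Communications of the Kharkov Mathematical Society*, 13:1–2, 1912.

[8] A. Joffe. On a set of almost deterministic $k$-independent random variables. *Annals of Probability*, 2(1):161–162, 1974.

[9] A. Shamir. How to share a secret. *Communications of the ACM*, 22(11):612–613, 1979.

[10] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*, 2016.

[11] R. Peled, A. Yadin, and A. Yehudayoff. The maximal probability that $k$-wise independent bits are all 1. arXiv:0801.0059, 2008.

[12] L. Ge, D. Halpern, G. Kehne, and Y. Vorobeychik. Linear social choice with few queries: A moment-based approach. arXiv:2603.19510, 2026.

## A Proofs

Except in Appendix A.3, we assume that $(p,u)$ is regular.

### A.1 Upper-bounding the worst-case accuracy

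**Lemma 5.** *If $\mathcal C$ is $m$-representative, then the utility of each alternative has the same first $m$ moments in $\mathcal C$ as in $\mathcal P$.*

*Proof.* For $j\le m$, expanding $\big(\sum_f a(f,y_f)\big)^j$ gives a sum of terms that each depend on at most $m$ features. Each term has the same mean in $\mathcal C$ as in $\mathcal P$. $\square$

**Lemma 6.** *Let $\kappa\in K$. Then $X_u$ and $X_1$ take values in $[u,1]$ and have first two moments $\kappa$. Every $X$ with these moments satisfies $M(X_u)\le M(X)\le M(X_1)$.*

*Proof.* Fix $c\in\{u,1\}$ and let $d=\kappa_1-c$. Then $\lambda_c=\kappa_1+\sigma^2/d$, which lies in $(u,1)$ by the definition of $K$. The variable $X_c-\kappa_1$ takes the values $-d$ and $\sigma^2/d$ with odds $\sigma^2:d^2$, so it has mean $0$ and variance $\sigma^2$. This proves the first claim.

Since $x^{p-1}$ is convex on $(0,\infty)$, the secant slope

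$$
h(x)=\frac{g(x)-g(c)}{x-c}=\int_0^1\big(c+t(x-c)\big)^{p-1}\,dt
$$

is convex on the interval $[u,1]\setminus\{c\}$. Reweight the distribution of $X$ by setting

$$
\pi(x)=\Pr[X=x]\cdot\frac{x-c}{d}.
$$

These weights are nonnegative because $c$ is an endpoint. They vanish at $c$, sum to $1$, and have mean $\mathbb E[X(X-c)]/d=\lambda_c$. By Jensen's inequality,

$$
\frac{\mathbb E\,g(X)-g(c)}{d}=\sum_{x\ne c}\pi(x)h(x)\ \ge\ h(\lambda_c).
$$

Equality holds for $X=X_c$, because then $\pi$ is a point mass. As $d>0$ for $c=u$ and $d<0$ for $c=1$, we get $\mathbb E\,g(X_u)\le\mathbb E\,g(X)\le\mathbb E\,g(X_1)$. Now apply $g^{-1}$. $\square$

*Proof of Theorem 3, upper bound.* We claim that whenever $X$ and $Y$ have the same first two moments,

$$
|M(X)-M(Y)|\le\Delta(\kappa)\quad\text{for some }\kappa\in K. \tag{1}
$$

If their moments lie in $K$, this is Lemma 6. Otherwise, one of the two nonnegative quantities

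$$
\mathbb E[(X-\kappa_1)^2]=\sigma^2,\qquad
\mathbb E[(X-u)(1-X)]=(\kappa_1-u)(1-\kappa_1)-\sigma^2
$$

vanishes, and it vanishes for $Y$ too. Then $X$ and $Y$ are both constant or both $\{u,1\}$-valued. Their common mean determines their distribution, so $M(X)=M(Y)$. Since $\Delta\ge0$ by Lemma 6, any point of $K$ satisfies (1).

Lemma 5 and (1) give $\varepsilon_2\le\sup_K\Delta$. To see that the supremum is a maximum, choose a maximizing sequence along which the bounded quantities $w_u,\lambda_u,w_1,\lambda_1$ converge. Their limits define variables $X$ and $Y$ with the same first two moments and $M(Y)-M(X)=\sup_K\Delta$. By (1), some $\kappa\in K$ attains this value. $\square$

### A.2 Lower-bounding the worst-case accuracy

**Lemma 7.** *If $X$ and $Y$ have the same first $m$ moments, then $\varepsilon_m\ge|M(X)-M(Y)|$.*

*Proof.* Take $\ell\ge m$ features with values in $\{u,1\}$ and the single alternative $a(f,v)=v/\ell$. The utility $a(y)$ is the average of the coordinates of $y$.

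*Flipping coins:* Draw $X$, and then draw the coordinates of $y$ independently from the distribution on $\{u,1\}$ with mean $X$. Let $q$ be the resulting distribution of $y$, and define $r$ in the same way from $Y$.

Given $X$, the probability of any pattern on $m$ coordinates is a product of $m$ factors, each equal to $\frac{X-u}{1-u}$ or $\frac{1-X}{1-u}$. This is a polynomial of degree $m$ in $X$. Hence $q$ and $r$ have the same marginal on every set of $m$ coordinates.

Conditional independence gives $\mathbb E[(a(y)-X)^2]\le1/\ell$. Since $g$ is uniformly continuous, $\mathbb E_q\,g(a(y))\to\mathbb E\,g(X)$ as $\ell\to\infty$, and likewise for $r$ and $Y$. So the welfare gap between $q$ and $r$ tends to $|M(X)-M(Y)|$.

*Passing to a finite population:* Fix $\ell$. The pairs of distributions on $\{u,1\}^\ell$ with equal $m$-wise marginals form a polytope whose defining constraints have integer coefficients. Its vertices are rational, so its rational points are dense. Mixing in a little of the pair (uniform, uniform) shows that its strictly positive rational points are dense too. We may therefore take $q$ and $r$ positive and rational, at an arbitrarily small cost in the gap.

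Let $k$ be a common denominator of their entries. Put $k^2q(y)$ individuals of type $y$ in the population and $k\,r(y)$ of them on the panel. This is possible because $k\,r(y)\le k\le k^2q(y)$. The panel is $m$-representative, and $u_{\min}=u$ because the type $(u,\dots,u)$ occurs. $\square$

*Proof of Theorem 3, lower bound.* For each $\kappa\in K$, Lemma 7 applied to $X_u$ and $X_1$ gives $\varepsilon_2\ge\Delta(\kappa)$. $\square$

### A.3 Proof of Theorem 4

Let $t_1,\dots,t_\ell$ be distinct elements of a finite field $\mathbb F$. The population has one individual of each type in $\mathbb F^\ell$. The panel consists of the types $(P(t_1),\dots,P(t_\ell))$, where $P$ ranges over the monic polynomials of degree $m$.

Exactly one such polynomial takes any prescribed values at $m$ given points, as we see by interpolating $P(t)-t^m$. So any $m$ features are jointly uniform on the panel, as they are in the population.

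Let the only alternative give benefit $1/\ell$ for each nonzero feature value and $0$ otherwise. The zero type has utility $0$, so $u_{\min}=0$ and $W_{\mathcal P}(a)=0$ for all $p\le0$. Each $P$ has at most $m$ roots, so every panel member has utility at least $1-m/\ell$. $\square$

### A.4 Proof of Theorem 2

Let $X$ have mean $\kappa_1$, and let $B$ be the $\{u,1\}$-valued variable with the same mean. Concavity of $g$ gives $M(B)\le M(X)\le\kappa_1$, and the constant $\kappa_1$ attains the upper bound. By Lemmas 5 and 7, $\varepsilon_1$ is the maximum of $\kappa_1-M(B)$ over $\kappa_1\in[u,1]$.

Put $s=\frac{1-u}{g(1)-g(u)}$ and $z=M(B)$, which also ranges over $[u,1]$. Since $g(z)=g(1)-(1-\kappa_1)/s$,

$$
\kappa_1-M(B)=1+s\big(g(z)-g(1)\big)-z.
$$

This is strictly concave in $z$ and vanishes at both endpoints, so it is largest where $sz^{p-1}=1$. For $p\ne0$, the maximum is $1-\frac sp+\frac{1-p}{p}s^{1/(1-p)}$, with $s=p\frac{1-u}{1-u^p}$. For $p=0$, it is $1+s(\ln s-1)$, with $s=\frac{1-u}{\ln(1/u)}$. These are the stated formulas. $\square$
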